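\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\prf}{\noindent{\bf Proof}\ \ }
\newcommand{\fin}{\hfill\rule{5pt}{5pt}\par\medskip}

\begin{document}

\title{Multi-Robot Inspection with Time, Energy and Recharging:
Bicriteria Approximation Schemes for Bounded Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fleet of battery-powered robots must visit a set of sites on a
structure such as a truss bridge. Every edge has a travel time and
an energy cost. The usual min-max cycle cover formulation optimizes
one of the two and does not plan recharging. For structures of
bounded treewidth, we give deterministic polynomial-time
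approximation schemes that handle both costs, with any number of
robots and capacitated depots.

If each robot has a single charge, we meet any achievable pair of
time and energy limits within a factor of $1+\eps$, for unrelated
times and energies. If robots may recharge any number of times, and
energy per unit time varies over the edges by at most a constant
factor, we find a plan whose inspection time is within $1+\eps$ of
the optimum, using batteries that are larger by a factor of
$1+\eps$. Unless $P=NP$, the second result is impossible without
the larger batteries, even on trees, and is impossible on every
minor-closed class of unbounded treewidth. The main tool is an
unbiased summary of the (time, energy) pairs of polynomially many
partial routes in $O(\log n)$ bits.
\end{abstract}

\section{Introduction}

Small robots can reach parts of a bridge that human inspectors
cannot, but their batteries limit how far they travel. Lin and La
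\cite{LinLa} modeled the deployment of such robots as a rooted
min-max cycle cover problem. Their edge weight is time, energy, or a
weighted sum of the two, and their approximation ratio is $5+\eps$
in time exponential in the number of depots. They used the energy
version to decide whether recharging is needed, and they left depots
of limited size open.

The planning question behind that model is harder. How quickly can
the fleet finish, given that no battery may run out and that robots
can recharge on the way? The answer depends on time and energy
together. It also involves two scales, because a robot may use many
charges in one inspection.

We answer this question to arbitrary accuracy by using the shape of
the structure. A truss made of a sequence of panels, each with a few
joints, has bounded treewidth however long it is. For fixed
treewidth and fixed $\eps>0$, we obtain the following in polynomial
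time. The numbers of robots and depots are part of the input, and
the fleet size and depot capacities are respected exactly.

\begin{itemize}
\item \emph{Single charge} (Theorem~\ref{thm:1}). If some plan has
time at most $T$ and energy at most $B$ on every route, we find a
plan with limits $(1+\eps)T$ and $(1+\eps)B$. Times and energies may
be unrelated.
\item \emph{Unlimited recharging} (Theorem~\ref{thm:2}). Suppose
that energy per unit time varies by at most a constant factor. We
find a plan for batteries of size $(1+\eps)B$ whose inspection time
is at most $1+\eps$ times the optimum for size $B$.
\end{itemize}
Theorem~\ref{thm:3} shows that the second result needs both the
battery slack and, among minor-closed classes, the treewidth bound.

The main obstacle is the size of the dynamic program. A balanced
tree decomposition has $O(\log n)$ levels. Rounding the weights of
partial routes at each level therefore seems to require relative
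precision $1/\log n$. With two weights this gives $\log^2 n$ rounded
values, and even one bit per value is too much. We show that
\emph{unbiased} rounding errors add in squares, even though the
program keeps only one partial solution per state. Precision
$1/\sqrt{\log n}$ then suffices. This leaves $O(\log n)$ values, and
their multiplicities can be encoded in $O(\log n)$ bits in total.
Randomness is used only in the analysis.

Section~\ref{sec:related} reviews earlier work and
Section~\ref{sec:model} states the problems.
Section~\ref{sec:steps} develops the steps that are combined in
Section~\ref{sec:alg}. Section~\ref{sec:complexity} treats running
time and hardness. The longer proofs are in the appendices.

\section{Related Work}\label{sec:related}

In general metrics with one weight, Frederickson et al.\ \cite{FHK}
obtained ratio $5/2$ for a single depot. For several depots, the
tree covers of Even et al.\ \cite{Even} give $8+\eps$. Xu et al.\
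\cite{XLL} obtained $7+\eps$ with depot capacities, and Yu and Liu
\cite{YuLiu} obtained $6+\eps$ without them.

On trees, Nagamochi and Okada \cite{NO} gave ratio $2+\eps$. The
work closest to ours is that of Becker and Paul \cite{BP}. They gave
a polynomial-time approximation scheme (PTAS) for one depot in a
tree and sketched an extension to a constant number of depots. Their
makespan problem has one weight and no recharging.

For capacitated vehicle routing with the min-sum objective, Mathieu
and Zhou \cite{MZ} gave a PTAS on trees. On graphs of bounded
treewidth, Cohen-Addad et al.\ \cite{CFKL} gave an efficient PTAS
for bounded vehicle capacity. Jayaprakash and Salavatipour \cite{JS}
gave a quasi-polynomial scheme for arbitrary capacity by grouping
partial tours on a shallow decomposition. Our dynamic program has
the same general form.

Limited range has been studied as distance-constrained routing
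\cite{NR} and as the gas station tour problem \cite{KMM}. These
studies minimize the number of tours or the length of one tour. We
know of no earlier PTAS for the min-max problem with both weights or
with recharging.

Several of our tools have known origins. The hubs of Step~1 are a
variant of the tree-ordered nets of Filtser et al.\ \cite{Filtser},
built by an induction on width in the style of \cite{Bonamy}.
Unbiased rounding to grid corners is a standard device, studied as
dual quantization in \cite{PW}. We solve transitions by the halving
method of Jansen and Rohwedder \cite{JR}. Step~4 rounds a fractional
assignment in the manner of \cite{BF,LST}, and a similar
reassignment appears in \cite{BP}. We prove the versions that we
need.

\section{Model and Formulation}\label{sec:model}

The structure is a simple undirected graph $G=(V,E)$. Edge $e$ has a
rational time $t(e)>0$ and energy $c(e)>0$. We are given sites
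$U\subseteq V$, charging stations $S\subseteq V$, depots
$D\subseteq S$, a fleet size $k\ge1$, and integers
$0\le k_d^-\le k_d^+$ for $d\in D$. Let $n=|V|+k$.

A \emph{route} is a closed walk rooted at a depot. A \emph{plan}
consists of at most $k$ routes, of which between $k_d^-$ and $k_d^+$
are rooted at each $d$. It is \emph{complete} if it visits every
site. Its \emph{inspection time} is the largest time of a route. A
route is \emph{$B$-feasible} if it can be cut at stations into
subwalks, called \emph{trips}, of energy at most $B$ each.

\begin{itemize}
\item {\bf Problem I (single charge).} Given $T,B>0$, find a
complete plan in which every route has time at most $T$ and total
energy at most $B$.
\item {\bf Problem II (recharging).} Given $B>0$, minimize the
inspection time over complete plans with $B$-feasible routes.
\end{itemize}
The \emph{power ratio} of an instance is the largest value of
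$c(e)/t(e)$ divided by the smallest.

\begin{remark}
Recharging is instantaneous, and any robot may use any station. The
depot bounds limit only where robots are based. The cost of
inspecting a site can be modeled by moving the site to the end of a
pendant edge, which then counts toward the power ratio.
\end{remark}

\begin{remark}
Problem~I with $t=c$, $k_d^-=1$ and $k_d^+=k$ is the decision
version of the problem in \cite{LinLa}, for the shortest-path metric
of $G$. Shortcutting turns routes into cycles with one depot each.
Smaller values of $k_d^+$ give the capacitated version.
\end{remark}

\section{Preliminaries: Key Steps of the Proposed Algorithm}
\label{sec:steps}

Fix bounds $\tau$ on the treewidth and $\kappa$ on the power ratio.
The latter is used only for Problem~II. Let $1/\eps$ be a
sufficiently large integer. A quantity is \emph{bounded} if it is at
most a function of $\tau,\kappa,\eps$, and degrees of polynomials
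may depend on these parameters. In estimates of weights, $O(\cdot)$
hides only absolute constants. We write $|\cdot|$ for the
$\ell_1$-norm, $\|\cdot\|$ for the Euclidean norm, and $\one=(1,1)$.
Vectors are compared coordinatewise.

\subsection{Layouts and Schemes}

Fix a rooted binary tree $\mathcal T$ of polynomial size and depth
$O(\log n)$. Each node counts as its own descendant. A multigraph is
\emph{laid out} on $\mathcal T$ if
\begin{itemize}
\item it has a tree decomposition with bags $X_\nu$,
$\nu\in\mathcal T$, of bounded size; and
\item each edge is assigned to a node whose bag contains its ends,
with a bounded number of edges per node.
\end{itemize}
For a simple graph of bounded treewidth, such a tree and layout can
be found in polynomial time \cite{BH}. Let $\tp(v)$ be the highest
node whose bag contains $v$. We say that $v$ is \emph{closed at}
$\nu$ if $\tp(v)$ is a descendant of $\nu$.

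We describe dynamic programs as \emph{schemes}. A scheme lives on a
connected set of nodes. Each of these nodes has a polynomial set of
\emph{states} and a bounded number of \emph{public variables}, which
are polynomially bounded nonnegative integers. A polynomial-time
\emph{rule} receives a state and a \emph{witness} for each child,
values for the node's public variables, and a proposed state. It
either fails or returns a witness, of polynomial size, for that
state. A \emph{run} is a choice of values and states for which the
rule succeeds at every node.

A scheme \emph{admits} an assignment $\pi$ of its public variables
if some states can be designated \emph{good} so that the following
holds at every node. Give each child a good state and \emph{any}
witness that can be produced for that state, from any values below.
Then the rule succeeds with the values of $\pi$ and some good state.

\begin{lemma}\label{lem:dp}
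Consider schemes that may share public variables, with a bounded
number of schemes at each node. If they admit a common assignment,
then runs of all of them, agreeing on the shared variables, can be
found in polynomial time.
\end{lemma}
\prf
Work upward. For each tuple of states, keep one joint partial run
that reaches it, if one is found. At a node, try all stored entries
of the children, all public values and all proposed tuples. By
induction, a tuple of good states is reached at every node.
\fin

We therefore regard such a combination as one scheme. A linear
constraint on variables in a connected set of nodes is a scheme
whose states are partial sums.

For the rest of this section, $H$ is a laid-out loopless multigraph
with weights $w(e)\in\mathbb Z_{\ge1}^2$, and $\rho$ is its distance
function for the lengths $|w(e)|$. We fix a polynomially bounded
multiple $\lambda$ of $\eps^{-3}$ and put
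\[
\Delta=\eps\lambda,\qquad \delta=\eps^2\lambda,\qquad
\eta=\eps^3\lambda .
\]
We assume $|w(e)|\le\eta$ for every edge. All families of walks have
size at most a polynomial fixed in advance. Since the weights are
small integers, we can test in polynomial time whether two vertices
are joined by a walk of weight at most a given vector.

\subsection{Step 1: Selection of Hubs}

A \emph{hub} $h$ is a vertex together with a connected set $A_h$ of
nodes. Different hubs may be located at the same vertex.

\begin{lemma}\label{lem:hub}
In a laid-out graph with positive edge lengths, let $0<\eta\le\delta$
with $\delta/\eta$ bounded. We can find hubs in polynomial time such
that
\begin{enumerate}
\item[(a)] every node lies in a bounded number of sets $A_h$; and
\item[(b)] every walk $P$ of length at most $\delta$ comes within
distance $\eta$ of a hub $h$ for which $A_h$ contains all nodes
whose bags meet $P$.
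\end{enumerate}
\end{lemma}
\prf See Appendix~\ref{app:hub}. \fin

\subsection{Step 2: Separation into Trunks and Loops}

Partial routes with the same ends can have very different weights.
This step puts them on a common scale by removing their detours and
recording the cost of each detour as a credit.

Let $V_h$ consist of the vertices within distance $2\delta$ of $h$
that occur only in bags of $A_h$. A \emph{link} is a triple
$(x,h,b)$ with $x\in V_h$, $b\in(\eta\mathbb Z_{\ge0})^2$ and
$|b|\le2\delta$, such that some $x$--$h$ walk has weight at most
$b$. We call $b$ its \emph{budget} and $(h,b)$ its \emph{commodity}.
The graph of this commodity is $H[V_h]$ with the following
additions.
\begin{itemize}
\item For each $\nu$ and distinct $s,s'\in X_\nu\cap V_h$, there is
a \emph{shortcut} $ss'$ assigned to $\nu$. It has the weight of a
fixed shortest $s$--$s'$ path in $H$.
\item There are two new vertices $\alpha$ and $\omega$, which are
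never closed. There is an arc $\alpha x$ for each link $(x,h,b)$,
and an arc $p\omega$ for each $p\in V_h$ with $\rho(p,h)\le\eta$.
These arcs have weight $\delta\one$ and are assigned to $\tp(x)$ and
$\tp(p)$, respectively.
\end{itemize}

A \emph{credit} has an integer amount $z\in[0,2\delta]$, a direction
$\xi\in\{0,\eps,2\eps,\dots,1\}^2$, and value $z\xi$. A
\emph{trunk} is an $\alpha$--$\omega$ walk with a credit at each
interior position. The weight $a$ of a trunk, or of a subwalk of it,
is the sum of its edge weights and the values of its interior
credits. The \emph{excess} of a trunk is $|(a-b-2\delta\one)^+|$. A
trunk that starts with $\alpha x$ stands for one copy of the link
$(x,h,b)$.

A \emph{solution} of the commodity consists of trunks and, for each
direction $\xi$, a multiset $Z_\xi$ of edges and shortcuts. Every
degree in $Z_\xi$ must be even. Every component $K$ of $Z_\xi$ must
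satisfy
\begin{equation}\label{eq:paid}
w(K)\le z(K)\,\xi,
\end{equation}
where $z(K)$ is the total amount of the credits of direction $\xi$
at vertices of $K$. A union of solutions is a solution.

A \emph{piece at $\nu$} is a walk, with its interior credits, such
that its edges are assigned to descendants of $\nu$, its interior
vertices are closed at $\nu$, and its two ends are distinct and not
closed at $\nu$. Its \emph{class} is the ordered pair $(s,s')$ of
its ends. These lie in $X_\nu\cup\{\alpha,\omega\}$. The
\emph{scale} of the class is $\sigma=\delta$ if an end is $\alpha$
or $\omega$, and $\sigma=\rho(s,s')$ otherwise. Every piece has
$|a|\ge\sigma$. A trunk is \emph{taut} if it is a simple path, has
zero excess, and all its pieces satisfy $|a|\le2\sigma/\eps$.

\begin{lemma}\label{lem:taut}
Let $P$ be an $x$--$x'$ walk with $|w(P)|\le\delta$. There are links
$(x,h,b)$ and $(x',h,b')$ with $b+b'\le w(P)+9\eta\one$, and for
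each of them a solution with one taut trunk that stands for it.
Together these solutions use every edge at least as often as $P$
does.
\end{lemma}
\prf See Appendix~\ref{app:taut}. \fin

\subsection{Step 3: Unbiased Summaries of Pieces}

\begin{lemma}\label{lem:code}
Let $q$ be a power of $4$, let $M>0$ and let $N\ge1$. There is an
explicit family of at most $2^{48q}(N+1)^4$ multisets of points of
the grid $(M/\sqrt q)\mathbb Z^2\cap[0,M]^2$ with the following
property. For any $y_1,\dots,y_N\in[0,M]^2$, there are random points
$\hat y_1,\dots,\hat y_N$ that always form a member of the family
and satisfy
\[
\mathbb E\hat y_i=y_i,\qquad
\sum_i\mathbb E\|\hat y_i-y_i\|^2\le 17NM^2/q .
\]
\end{lemma}
\prf
Let $M=1$ and $q=4^J$. The grid
$\Gamma_j=2^{-j}\mathbb Z^2\cap[0,1]^2$ has at most $4^{j+1}$
points. First move each point to a random corner of its cell in
$\Gamma_J$, preserving its mean. The total variance is at most
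$N/q$.

Next, for $j=J,\dots,1$, let $m_j=N2^j/8^J$. At each grid point of
$\Gamma_j$, freeze as many bundles of $\lceil m_j\rceil$ unfrozen
points as possible. At most $m_j$ points remain there. Move these to
neighboring points of $\Gamma_{j-1}$, again preserving means. This
adds variance at most $4^{j+1}m_j\cdot2\cdot4^{-j}=8m_j$. Each point
follows a martingale, so the variances add, and
$\sum_j8m_j\le16N/q$.

At most $4^J$ bundles are frozen at level $J$, and at most
$4^{j+2}m_{j+1}/m_j=32\cdot4^j$ at a level $1\le j<J$. Hence level
$j$ has at most $2^{36\cdot4^j}$ outcomes. The product over
$j\ge1$ is at most $2^{48q}$. Finally, we record the four counts
left on $\Gamma_0$ exactly.
\fin

With $q=\Theta(\eps^{-8}\log n)$, this family has polynomial size.
The next lemma shows that it is accurate enough.

\begin{lemma}\label{lem:trunk}
Each commodity $(h,b)$ has a scheme on $A_h$ with the following
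properties. Its public variables are the multiplicities of all edges
in the trunks and in each $Z_\xi$, and the total credit amount for
each vertex and direction.
\begin{enumerate}
\item[(a)] It admits the values of every solution whose trunks are
taut.
\item[(b)] Every run yields a solution with the values of that run.
If this solution has $N$ trunks, their total excess is at most
$\eps^2\eta N$.
\end{enumerate}
\end{lemma}
\prf See Appendix~\ref{app:trunk}. \fin

\subsection{Step 4: Redistribution of Excess}

Lemma~\ref{lem:trunk} controls only the average trunk of each
commodity. Since all these trunks end near the same hub, they can
share their work. This gives a bound for every trip.

\begin{lemma}\label{lem:repair}
Suppose that every commodity has a solution as in
Lemma~\ref{lem:trunk}(b). Partition all the resulting link copies
into groups in any way. In polynomial time, we can find an $x$--$h$
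walk in $H$ for each copy of each link $(x,h,b)$ such that
\begin{enumerate}
\item[(a)] the walks use every edge of $H$ at least as often as the
solutions do; and
\item[(b)] the walks of a group with budgets $b_1,\dots,b_l$ have
total weight at most
\begin{equation}\label{eq:price}
c_0\Delta\one+\sum_{i=1}^l(b_i+c_0\eta\one),
\end{equation}
where $c_0$ is an absolute integer constant.
\end{enumerate}
\end{lemma}
\prf See Appendix~\ref{app:repair}. \fin

\subsection{Step 5: Assembly of Links into Chains}

Let some vertices of $H$ be stations, and let $L$ be bounded. A
\emph{chain type} is a tuple $(x,g;\beta_1,\dots,\beta_j)$, where
$1\le j\le L$, $g$ is a hub with $\tp(x)\in A_g$, and each
$\beta_i\in(\eta\mathbb Z_{\ge0})^2$ has $|\beta_i|\le4\lambda$. A
\emph{realization} of it is an $x$--$g$ walk made of $j$ subwalks,
joined at stations, of weights at most $\beta_1,\dots,\beta_j$. We
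keep only types that have a realization. Each type is attached to
the node $\tp(x)$.

\begin{lemma}\label{lem:chain}
There are hubs $g$ satisfying Lemma~\ref{lem:hub}(a), an absolute
constant $c_1$, and a scheme whose public variables include a count
for each chain type and a number $u(e)$ for each edge, with the
following properties.
\begin{enumerate}
\item[(a)] Take a family of walks. Suppose that each walk, from $x$
to $x'$ say, consists of $l\le L$ subwalks $P_1,\dots,P_l$ joined at
stations, with $|w(P_i)|\le3\lambda$. Then each walk can be given
two types
\[
(x,g;\beta_1,\dots,\beta_j),\quad
(x',g;\beta_l,\dots,\beta_{j+1},\beta_j')
\]
with $\beta_i\le w(P_i)+c_1\eps\lambda\one$ for $i\ne j$ and
$\beta_j+\beta_j'\le w(P_j)+c_1\eps\lambda\one$. The scheme admits
an assignment with these type counts in which each $u(e)$ is at
least the number of uses of $e$ by the family.
\item[(b)] From any run we can compute as many realizations of each
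type as the run counts. Together they use each edge $e$ at least
$u(e)$ times.
\end{enumerate}
\end{lemma}
\prf See Appendix~\ref{app:chain}. \fin

\section{The Proposed Algorithm}\label{sec:alg}

To form routes, we \emph{pair} chains. Fix a set of allowed pairs of
types, where the two types in a pair start at the same depot $d$ and
end at the same hub. A public variable at $\tp(d)$ counts the robots
that use each allowed pair. Linear constraints require that the
pairs account for exactly the type counts, and that the depot bounds
and fleet size hold. A run then gives a plan, in which each robot
follows one realization out and the other back.

Put $\lambda'=(1+(c_1+1)\eps)\lambda$. Taking $L=1$ in
Lemma~\ref{lem:chain} and allowing the pairs with
$\beta_1+\beta_1'\le\lambda'\one$ proves the following.

\begin{lemma}\label{lem:route}
There is a scheme with variables $u(e)$ such that
\begin{enumerate}
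\item[(a)] for every plan in $H$ with route weights at most
$(1+\eps)\lambda\one$, it admits an assignment in which $u(e)$ is at
least the number of uses of $e$; and
\item[(b)] every run yields a plan with route weights at most
$\lambda'\one$ that uses each $e$ at least $u(e)$ times.
\end{enumerate}
\end{lemma}

\medskip
\noindent{\bf Preparing the graph.}
In both problems, we may assume that a route has at most $n^3$
edges. To see this, cut it at the first visit to each site. Within
each part, delete closed subwalks that start at a station or contain
no station. This preserves coverage and feasibility. Afterward no
station repeats within a part, and no vertex repeats between
consecutive station visits of a part.

Given a time unit $\theta$, we build $H$ as follows. Let
$\lambda=5n^3/\eps^4$. Delete edges with $t(e)>\theta$ or $c(e)>B$.
Scale times by $\lambda/\theta$ and energies by $\lambda/B$.
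Subdivide every edge into $4/\eps^3$ equal parts, and round both
weights up to integers. Attach a pendant \emph{site edge} of weight
$\one$ to each site.

The result has treewidth at most $\max(\tau,2)$, and
$|w(e)|\le\eta$. Rounding and the site edges add at most
$\eps\lambda\one$ to a route. Conversely, a plan in $H$ that uses
all site edges gives a complete plan in $G$ of no greater scaled
times and energies.

\begin{theorem}\label{thm:1}
Fix $\tau$ and $\eps_0>0$. There is a deterministic polynomial-time
algorithm that, given a feasible instance of Problem~I of treewidth
at most $\tau$, returns a complete plan in which every route has
time at most $(1+\eps_0)T$ and energy at most $(1+\eps_0)B$.
\end{theorem}
\prf
Choose $\eps\le\eps_0/(c_1+1)$ and prepare $H$ with $\theta=T$. Take
the scheme of Lemma~\ref{lem:route}, require $u(e)\ge1$ on site
edges, and apply Lemma~\ref{lem:dp}.
\fin

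With recharging, a route may have too many trips for one pair of
chains. We then use the construction twice. The first use forms
battery-feasible chains. These become the edges of a second graph
$H_2$, in which routes can be rearranged without regard to the
battery. The two schemes are solved together.
Algorithm~\ref{alg:main} gives the outline, and
Appendix~\ref{app:main} defines the allowed pairs and $H_2$.

\begin{algorithm}[h]
\caption{Planning with Recharging}\label{alg:main}
\begin{algorithmic}[1]
\For{each guess $T$ in a geometric sequence}
\State $\theta\gets\min\{T,\ B\max_e t(e)/c(e)\}$
\State Prepare $H$ and build its chain scheme
\State Require $u(e)\ge1$ on every site edge
\If{$T\le\theta/\eps^5$}
\State Pair the chains directly
\Else
\State Apply Lemma~\ref{lem:route} to the chain graph $H_2$
\State Require its routes to include all counted chains
\EndIf
\State Search for a run and recover its plan
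\EndFor
\State Return the best plan found
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:2}
Fix $\tau$, $\kappa$ and $\eps_0>0$. Consider a feasible instance of
Problem~II with treewidth at most $\tau$, power ratio at most
$\kappa$, and optimal value $T^*$. Algorithm~\ref{alg:main} runs in
deterministic polynomial time and returns a complete plan with
$(1+\eps_0)B$-feasible routes and inspection time at most
$(1+\eps_0)T^*$.
\end{theorem}
\prf See Appendix~\ref{app:main}. \fin

\section{Complexity of the Proposed Algorithm}\label{sec:complexity}

Each node of $\mathcal T$ takes part in a bounded number of schemes.
Each state consists of a bounded number of polynomially bounded
numbers and of multisets from Lemma~\ref{lem:code}, so it has
$O(\log n)$ bits. The rules and the recovery of the plan take
polynomial time. The total time is $n^{f(\tau,\kappa,\eps_0)}$ times
a polynomial in the input length, for some function $f$. The
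exponent does not depend on the number of robots, depots or
recharges. It is very large, however, and the algorithm is not
practical as it stands.

Two simple reductions show the limits of Theorem~\ref{thm:2}. The
first is the familiar one for distance-constrained routing
\cite{NR}.

\begin{theorem}\label{thm:3}
Unless $P=NP$, the following hold for Problem~II, even with $t=c$.
\begin{enumerate}
\item[(a)] No polynomial-time algorithm that returns $B$-feasible
routes has a constant ratio below $3/2$, even for one robot on a
tree.
\item[(b)] On a minor-closed class of unbounded treewidth, no
polynomial-time algorithm has ratio below $11/10$, even if it may
ignore the battery.
\end{enumerate}
\end{theorem}
\prf
(a) Take a Partition instance with numbers $a_i\le A$ summing to
$2A$. Form a star with edge lengths $a_i$ whose leaves are the
sites. Join its center to the only station by an edge of length $M$,
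and let $B=2M+2A$. A partition gives time $4M+4A$. Without one,
three trips are needed and the time is at least $6M$. Take $M/A$
large.

(b) The class contains all planar graphs \cite{RS}. It is NP-hard to
decide whether the $3k$ vertices of a planar graph can be
partitioned into connected triples \cite{DF}. Make each vertex a
depot with bounds $0$ and $1$, and attach a pendant site to it. Use
unit lengths, $k$ robots and $B=2$. Three sites can be visited in
time at most $10$ if their neighbors form a connected triple, and
otherwise need at least $11$. Four sites need at least $12$. Hence a
partition gives time at most $10$, and any complete plan of time
below $11$ gives a partition.
\fin

\section{Conclusion}

On structures of bounded treewidth, time and energy can be planned
together to arbitrary accuracy, for any fleet size and any set of
capacitated depots. With a bounded power ratio and a small battery
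reserve, the same holds for unlimited recharging.

We do not know whether Theorem~\ref{thm:2} holds without the bound
on the power ratio. We also do not know whether a third resource can
be added. A grid of precision $1/\sqrt{\log n}$ in three dimensions
has $\log^{3/2}n$ points, so our summaries would no longer form a
polynomial family.

\appendices

\section{Proof of Lemma~\ref{lem:hub}}\label{app:hub}

The nodes whose bags meet a walk form a connected set. Call the
highest of them the top node of the walk. We give a procedure for
triples $(W,R,j)$, where $W$ is a vertex set, $R$ is a connected
node set, and $|X_\nu\cap W|\le j$ for all $\nu\in R$. It creates
hubs for all walks in $H[W]$ of length at most $\delta$ whose top
node is in $R$. Distances in the procedure are measured in $H[W]$.
We start with all vertices and all nodes. For $j=0$ there is nothing
to do.

Let $r$ be the root of $R$, and let $Y_r$ be the set of vertices
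within distance $\eta$ of $X_r\cap W$. Let $R_r$ consist of $r$ and
the nodes of $R$ whose bags meet $Y_r$. This set is connected.
Create a hub at each $x\in X_r\cap W$. Its node set consists of the
descendants of $r$ whose bags contain a vertex within distance
$\delta+\eta$ of $x$, and is also connected. Call the procedure on
$(W\setminus Y_r,R_r,j-1)$. Then repeat the construction, with the
same $W$ and $j$, on each component of $R\setminus R_r$.

Consider a walk with top node in $R_r$. If it meets $Y_r$, a hub
created at $r$ serves it. Otherwise the recursive call serves it.
This proves (b). For each $j$ the sets $R_r$ partition the nodes, so
the procedure takes polynomial time.

For (a), fix a node $\nu$ and a call $(W,R,j)$. Say that a root $r$
chosen in this call \emph{reaches} $\nu$ if $\nu\in A_h$ for a hub
$h$ created at $r$ or in the recursive call on $R_r$. Such roots are
ancestors of $\nu$. Let $r_1$ be the highest, and let
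$r_1,\dots,r_m$ be all roots of this call on the path from $r_1$ to
$\nu$.

Some path in $H[W]$ of length at most $\delta+\eta$ joins $X_\nu$ to
the bag of an ancestor of $\nu$ in $R_{r_1}$. Starting from the
latter bag, it meets $X_{r_2},\dots,X_{r_m}$ in order. Since
$X_{r_{i+1}}$ avoids $Y_{r_i}$, successive meetings are more than
$\eta$ apart. Thus $m\le\delta/\eta+3$. The largest number $p_j$ of
sets $A_h$ containing $\nu$ that arise from one call therefore
satisfies $p_0=0$ and $p_j\le(\delta/\eta+3)(j+p_{j-1})$.
\fin

\section{Proof of Lemma~\ref{lem:taut}}\label{app:taut}

Take the hub $h$ of Lemma~\ref{lem:hub} and a vertex $p$ of $P$ with
$\rho(p,h)\le\eta$. All vertices of $P$ lie in $V_h$. Cut $P$ at $p$
into an $x$--$p$ walk and an $x'$--$p$ walk. We treat the first,
$Q$. The second is treated in the same way.

Write $Q$ as a simple $x$--$p$ path with a possibly empty closed
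walk, called a loop, at each vertex. Add the arcs $\alpha x$ and
$p\omega$. The \emph{mass} of a piece of this path is the total
length of its edges and of the loops at its interior vertices. Call
a piece with ends $s,s'\in V_h$ \emph{slack} if its mass exceeds
$\rho(s,s')/\eps$.

A piece at a node is contained in a piece at each ancestor. Distinct
pieces at the same node, or at incomparable nodes, share no edge.
Hence the maximal slack pieces are edge-disjoint. For each of them,
choose a node at which it is a piece, and replace it by the shortcut
$ss'$ of that node. The removed piece, its interior loops and a
second copy of the shortcut form a closed walk. Add this walk to the
loop at $s$. The length grows by $2\rho(s,s')$, which is at most
$2\eps$ times the mass of the removed piece.

Let $\Pi'$ be a piece of the new path with ends $s,s'\in V_h$.
Undoing the replacements in it gives a piece $\Pi$ of the old path
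at the same node. If $\Pi$ is slack, it is maximal, because both its
ends survive. Then $\Pi'$ is one shortcut and has mass $\rho(s,s')$.
Otherwise, each walk added at an interior vertex of $\Pi'$ comes
from a replacement inside $\Pi$. So in both cases the mass of $\Pi'$
is at most $(1+2\eps)\rho(s,s')/\eps$.

For each nonempty loop $C$, let $z=|w(C)|$, and obtain $\xi$ by
rounding $w(C)/z$ up to multiples of $\eps$. Put $C$ in $Z_\xi$, and
place the credit $(z,\xi)$ at its vertex. Empty loops get amount
zero. Since $w(C)\le z\xi$, condition \eqref{eq:paid} holds. Since
$|\xi|\le1+2\eps$, each piece with ends in $V_h$ now has
$|a|\le(1+2\eps)^2\sigma/\eps\le2\sigma/\eps$.

Let $a_0$ be the weight of the trunk without its two arcs. Then
$a_0\ge w(Q)$ and $|a_0-w(Q)|\le5\eps|w(Q)|$. Round $a_0+\eta\one$
up to multiples of $\eta$ to obtain $b$. We have $|b|\le2\delta$,
and $Q$ followed by a shortest $p$--$h$ path has weight at most $b$.
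Thus $(x,h,b)$ is a link. The trunk has zero excess and
$|a|\le6\delta$, so its pieces at $\alpha$ or $\omega$ also satisfy
the bound. Adding the estimates for the two halves gives
$b+b'\le w(P)+9\eta\one$.
\fin

\section{Proof of Lemma~\ref{lem:trunk}}\label{app:trunk}

The conditions on $Z_\xi$ are enforced by the usual connectivity
scheme. Its state records the degree parities of the bag vertices
that are not closed, and their partition into components. It also
records the weight and credit amount accumulated by each component.
Parity is checked when a vertex is closed, and \eqref{eq:paid} is
checked when the last vertex of a component is closed. It remains to
construct a scheme for the trunks.

\medskip
\noindent{\bf States.}
Let $q=\Theta(\eps^{-8}\log n)$ be a power of $4$, with a
sufficiently large constant. A witness at $\nu$ is a multiset of
pieces at $\nu$ that use exactly the edges and credit totals
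prescribed at descendants of $\nu$. Each piece carries a
\emph{label} $y\in\mathbb R_{\ge0}^2$. A piece of weight $a$ has
\emph{error}
\[
\|y-a\|^2/|a| .
\]
In each class, the labels must form a member of a family from
Lemma~\ref{lem:code} with $M=4\sigma/\eps$. The state consists of
these multisets and an upper bound $\Phi$ on the total error. The
number $\Phi$ is a polynomially bounded multiple of $1/q$. There are
polynomially many states.

\medskip
\noindent{\bf The rule.}
A \emph{recipe} describes one piece at $\nu$. It specifies
\begin{itemize}
\item distinct vertices $v_0,\dots,v_l$, where $v_0$ and $v_l$ are
not closed at $\nu$, and $\tp(v_i)=\nu$ for $0<i<l$;
\item for each step $(v_{i-1},v_i)$, either an edge assigned to
$\nu$, or a child and a label present in that class at that child;
\item a credit at each of $v_1,\dots,v_{l-1}$; and
\item a label for the new piece.
\end{itemize}
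As $l$ is bounded, there are polynomially many recipes. To define
the \emph{cost} of a recipe, choose each child piece independently
and uniformly among the witness pieces of the specified class and
label. Take the expected error of the resulting piece, and round it
up to a multiple of $1/q$. Costs are computable by enumeration.

The rule seeks a multiset of recipes with total cost $\Phi$. It must
consume exactly the labels of the children, produce the proposed
labels, and agree with the public variables. This is a system
\[
\mathsf A\mathsf x=\mathsf b,\qquad \mathsf C\mathsf x=\mathsf d
\]
in nonnegative integers, with polynomially bounded right-hand sides.
The $0/1$ matrix $\mathsf A$ counts labels and edges. It has
$m=O(\log n)$ rows and at most a bounded number $s$ of ones per
column. The nonnegative integer matrix $\mathsf C$ has a bounded
number of rows, for the credit totals and for $q$ times the cost.

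We solve the system by halving, following \cite{JR}. The
Beck--Fiala theorem \cite{BF} says that $0/1$ vectors with at most
$s$ ones can be signed so that every coordinate of their sum has
absolute value below $2s$. So any multiset of columns splits into
two parts whose $\mathsf A$-sums are within $s$ of half the total in
each coordinate. After $i$ rounds of splitting a solution, every
part has $\mathsf A$-sum within $2s$ of $\mathsf b/2^i$. After
$O(\log n)$ rounds these sums lie in $\{0,\dots,2s\}^m$, where they
stay under any further splitting. All the sums thus belong to a
known set of size $(4s+1)^mO(\log n)$, which is polynomial. Start
from single columns and repeatedly add two known sums, keeping a sum
if its $\mathsf A$-part is in this set and its $\mathsf C$-part is
at most $\mathsf d$. This finds a solution in polynomial time if one
exists.

Next, assign the witness pieces to the positions in the recipes by a
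uniformly random bijection for each child, class and label. The
steps of one recipe have different classes, so their pieces are
independent. The expected total error is therefore at most $\Phi$.
Fixing one position at a time by conditional expectations gives a
witness deterministically.

At the root of $A_h$, all of $V_h$ is closed, so every piece is a
trunk. There the rule also checks that the total excess is at most
$\eps^2\eta N$. This proves (b).

\medskip
\noindent{\bf Good states.}
Fix a solution with $N$ taut trunks. Call its pieces \emph{reference
pieces}, and write $a^*$ for their weights. Let $\mu_\nu$ be the sum
of $|a^*|$ over the reference pieces at $\nu$. Call a state at $\nu$
good if its labels can be matched bijectively to these pieces,
within each class, so that
\begin{equation}\label{eq:good}
\Phi+\sum\frac{\|y-a^*\|^2}{|a^*|}\le
\frac{545}{\eps^2q}\sum_{\nu'}\mu_{\nu'} .
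\end{equation}
The last sum is over the descendants of $\nu$ in $A_h$.

Suppose that the children have good states and arbitrary witnesses.
Match their reference pieces to witness pieces of the same class and
label by independent, uniformly random bijections. Each reference
piece at $\nu$ is a concatenation of reference pieces of the
children, new edges and new credits. Substituting the matched
witness pieces gives a piece of some weight $a$. For this pair of
pieces, define
\[
f(y)=\frac{\|y-a\|^2}{|a|}+\frac{\|y-a^*\|^2}{|a^*|}.
\]
We choose its label in three stages.

\emph{Adding.} Let $y$ be the sum of the labels of the child pieces,
the weights of the new edges, and the values of the new credits.
This vector does not depend on the bijections. The Cauchy--Schwarz
inequality gives
\[
\frac{\|\sum_i e_i\|^2}{\sum_i m_i}\le\sum_i\frac{\|e_i\|^2}{m_i}
\qquad(m_i>0).
\]
Weights add under concatenation, and the new edges and credits have
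no error. Hence $\sum f(y)$ is at most the sum of the left-hand
sides of \eqref{eq:good} over the children.

\emph{Truncating.} Reduce each coordinate of $y$ that exceeds
$4\sigma/\eps$ to that value. Tautness gives $|a^*|\le2\sigma/\eps$.
So for $y_i\ge4\sigma/\eps$,
\[
\frac{\partial f}{\partial y_i}\ge
-\frac{2a_i}{|a|}+\frac{2(y_i-a_i^*)}{|a^*|}\ge-2+2=0 .
\]
Truncation therefore does not increase $f$.

\emph{Rounding.} Apply Lemma~\ref{lem:code} to each class,
independently of the bijections. The rounding is unbiased and
$|a|,|a^*|\ge\sigma$, so for fixed bijections
\[
\mathbb Ef(\hat y)\le f(y)+\frac2\sigma\,\mathbb E\|\hat y-y\|^2 .
\]
In a class of $N'$ pieces, the total increase is at most
$544N'\sigma/(\eps^2q)$. Over all classes it is at most
$544\mu_\nu/(\eps^2q)$.

Fix an outcome of the rounding for which $\sum f(\hat y)$, averaged
over the bijections, is at most its mean. The reference pieces, with
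these labels, define a multiset of recipes. Let $\Phi$ be their
total cost. It exceeds the averaged sum of the first terms of $f$ by
at most $\mu_\nu/q$. The resulting state satisfies \eqref{eq:good}.
Its integer system is feasible, so the rule builds a witness for it.

\medskip
\noindent{\bf The final check.}
Take any witness for a good state at the root of $A_h$. The numbers
$\mu_\nu$ at any one depth sum to at most $6\delta N$. Match witness
trunks and reference trunks by their labels. By \eqref{eq:good} and
the choice of $q$,
\[
F:=\sum f(y)\le\eps^6\delta N/100 .
\]
For a matched pair let $r=|a-a^*|$, which bounds the excess of the
witness trunk. By the Cauchy--Schwarz inequality,
\[
r^2\le2\|a-a^*\|^2\le2f(y)(|a|+|a^*|)\le2f(y)(12\delta+r).
\]
Thus $r\le2f(y)+\sqrt{24\delta f(y)}$. The total excess is at most
$2F+\sqrt{24\delta NF}\le\eps^3\delta N=\eps^2\eta N$. The check
succeeds, which proves (a).
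\fin

\section{Proof of Lemma~\ref{lem:repair}}\label{app:repair}

A \emph{job} is a closed walk of length at most $2\Delta$. We use
two observations.

\emph{Cutting.} Let $K$ be a closed walk made of steps of length at
most $4\delta$ between vertices within distance $2\delta$ of $h$.
Cut it each time the length since the last cut reaches $\Delta$, and
join both ends of each part to $h$. This gives at most
$1+|w(K)|/\Delta$ jobs through $h$, with added length at most
$4\delta$ each.

\emph{Assigning.} Suppose that jobs are assigned fractionally to
owners. Each job can be given to an owner that holds a positive
fraction of it, so that each owner's weight grows by at most
$8\Delta\one$. Indeed, suppose that $m>0$ variables are fractional.
Keep the equation of each fractional job, and the two weight
equations of each owner with at least five fractional variables.
These are at most $m/2+2m/5<m$ equations. We can therefore change
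the fractional variables, preserving the equations, until one more
is integral. Once an owner's equations are dropped, it gains at most
four jobs.

Consider a commodity $(h,b)$ with $N$ trunks. Call a trunk
\emph{heavy} if its excess is greater than $\eta$, and \emph{light}
otherwise. There are at most $\eps^2N$ heavy trunks. Remove the two
arcs from each trunk, let $a_0$ denote its remaining weight, and
extend it to $h$ by a shortest path. A light trunk belongs to the
group of its link. Join the start of each heavy trunk to $h$ as
well. The heavy trunks then form one closed walk through $h$, which
belongs to an auxiliary owner for this commodity.

An Euler tour of a component $K$ of $Z_\xi$ is a job if
$|w(K)|\le\Delta$. Otherwise cut it into jobs through $h$, adding
length at most $8\eps|w(K)|$. Share every job from $K$ among the
trunks in proportion to their contributions to $z(K)$. A trunk with
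a positive share meets the job, either at the vertex of its credit
or at $h$. By \eqref{eq:paid}, a trunk's edges, its extension and
its shares weigh at most
\[
a_0+(\eta+8\eps|a_0|)\one .
\]
For a light trunk this is at most $b+O(\eta)\one$. For the auxiliary
owner, the total length is $O(\eps^2\delta N)$, which is
$O(\eta N)$.

Apply the assignment observation to all commodities at once, with
the groups and the auxiliary owners as owners. Splice each job into
a walk of its owner. An auxiliary owner exists only if
$N\ge\eps^{-2}$, and then $\Delta\le\eta N$. So its closed walk
still has length $O(\eta N)$.

For the link of each heavy trunk, now take any $x$--$h$ walk of
weight at most $b$. Cut each auxiliary walk into jobs through $h$,
of total length $O(\eta N)$. Share these equally among the $N$ link
copies of its commodity, and apply the assignment observation to the
groups once more. In total, a group exceeds its budgets by $O(\eta)$
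per link and at most $16\Delta$ in each coordinate. No edge has been
discarded. Expanding the shortcuts completes the proof.
\fin

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

Take the schemes of Lemma~\ref{lem:trunk} for all commodities, and
let $u(e)$ be the total multiplicity of $e$ in them.

Form the \emph{link graph}. Its vertices are those of $H$ and a new
vertex for each hub $h$. A link $(x,h,b)$ is an edge $xh$ of color
$b$. Each station has a loop of color $\star$. Adding $h$ to the
bags of $A_h$, and assigning the edges at $x$ to $\tp(x)$, lays out
this graph on $\mathcal T$. The number of colors is bounded.

Let $L'=9L/\eps^2$. Apply Lemma~\ref{lem:hub} to the link graph with
unit lengths, and with $1/2$ and $L'$ in place of $\eta$ and
$\delta$. This gives the hubs $g$. Every walk with at most $L'$
edges passes \emph{through} a hub $g$ such that $A_g$ contains all
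nodes whose bags meet the walk. Each $g$ is located, directly or
through a hub $h$, at a vertex of $H$.

For each $g$ and each word of at most $L'$ colors, introduce an
integer flow with one layer per letter. Layer $i$ uses oriented
edges that have the $i$-th color and are assigned to nodes of $A_g$.
Flow is conserved between consecutive layers, and the last layer
must end at $g$. A variable at $\tp(x)$ gives the supply at each
vertex $x$ of $H$ with $\tp(x)\in A_g$. Other supplies are zero. For
the empty word, supply is allowed only at $g$ itself. Each equation
concerns one vertex and lives on the nodes of $A_g$ whose bags
contain that vertex. Thus each node takes part in a bounded number
of equations. We require the total flow on each link $(x,h,b)$ to
equal the multiplicity of $\alpha x$ in commodity $(h,b)$.

The letters $\star$ cut a word into sequences of budgets. Evaluating
\eqref{eq:price} on these sequences gives vectors
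$\beta_1,\dots,\beta_j$. We allow a positive supply at $x$ only if
$(x,g;\beta_1,\dots,\beta_j)$ is a chain type. The count of a type
is the sum of the corresponding supplies.

For (b), decompose the flows into walks. Use their $\star$-free
segments as the groups in Lemma~\ref{lem:repair}, and concatenate
the resulting walks of $H$, reversing them where needed.

For (a), cut each $P_i$ into at most $4/\eps^2$ walks of length at
most $\delta$. Replace each of these by the two links of
Lemma~\ref{lem:taut}, and insert $\star$ between consecutive $P_i$.
This gives a walk with at most $L'$ edges in the link graph. Cut it
at its hub $g$, and orient both parts toward $g$. The bound
\eqref{eq:price} for $P_i$ exceeds $w(P_i)$ by at most
$O(\eta/\eps^2+\Delta)=O(\eps\lambda)$ in each coordinate. The same
holds for the sum of the two bounds of the subwalk that is cut at
$g$. The types have realizations, because every link has a walk
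within its budget. These walks satisfy the flow equations, and
Lemma~\ref{lem:trunk}(a) applies to the unions of the solutions from
Lemma~\ref{lem:taut}.
\fin

\section{Proof of Theorem~\ref{thm:2}}\label{app:main}

Assume that $\kappa$ is an integer, and let $p=\min_e c(e)/t(e)$.
The optimum is either zero or between $\min_e t(e)$ and $n^3B/p$. We
try $T=\frac12\min\{\min_e t(e),B/p\}$ and its successive multiples
by $1+\eps$, until $n^3B/p$ is passed. There are polynomially many
guesses. The first one deletes every edge of $G$, and so it handles
the case $T^*=0$. It suffices to show that each guess $T\ge T^*$
yields a plan of time $(1+O(\kappa\eps))T$, and that every plan
produced is $(1+O(\eps))B$-feasible.

Let $\theta=\min(T,B/p)$, and let
$\hat T=T\lambda/\theta$ be the scaled guess. Then
$\lambda\le\hat T\le2n^3\lambda$. Fix an optimal plan. In each
route, merge consecutive trips as long as their total energy is at
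most $B$. Every trip takes time at most $\theta$, so it uses no
deleted edge and has weight at most $(1+\eps)\lambda\one$ in $H$.

Before rounding, the scaled energy of an edge is at most $\kappa$
times its scaled time. Any two consecutive trips have scaled energy
greater than $\lambda$. Hence a route has at most
\begin{equation}\label{eq:trips}
2\kappa\hat T/\lambda+1\le3\kappa\hat T/\lambda
\end{equation}
trips. Put $T'=(1+(3c_1+17)\kappa\eps)\hat T$. In both cases below
we require $u(e)\ge1$ on site edges, so every plan recovered is
complete.

\medskip
\noindent{\bf Case 1: $\hat T\le\lambda/\eps^5$.}
Apply Lemma~\ref{lem:chain} with $L=3\kappa/\eps^5$, and pair the
chains. Allow a pair of types if
\begin{itemize}
\item each entry other than the two final ones has energy at most
$\lambda'$;
\item the two final entries have total energy at most $\lambda'$;
and
\item the total time of all entries is at most $T'$.
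\end{itemize}
By Lemma~\ref{lem:chain}(a) and \eqref{eq:trips}, every optimal
route gives an allowed pair. So Lemma~\ref{lem:dp} finds a run. By
Lemma~\ref{lem:chain}(b), any run gives $\lambda'$-feasible routes
of time at most $T'$.

\medskip
\noindent{\bf Case 2: $\hat T>\lambda/\eps^5$.}
Now $\theta=B/p$, so the time of every edge of $H$ is at most its
energy. Apply Lemma~\ref{lem:chain} with $L=1/\eps$. For a hub $g$,
let $r(g)$ be the least energy of a path from $g$ to a station, and
fix such a station $s(g)$. Put $r(g)=\infty$ if there is none.

Call a type $(x,g;\beta_1,\dots,\beta_j)$ \emph{safe} if $x$ is a
station, each of $\beta_1,\dots,\beta_{j-1}$ has energy at most
$\lambda'$, and $\beta_j$ has energy at most $\lambda'-r(g)$. A
realization of a safe type, extended to $s(g)$, is a
$\lambda'$-feasible walk between two stations, in either direction.
The extension takes time at most $r(g)\le2\lambda$. We require the
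count of every other type to be zero.

The graph $H_2$ has a vertex for each station and a new vertex for
each hub $g$. It has an edge $xg$ for each safe type. Both
coordinates of the weight of this edge equal $2\lambda$ plus the
total time of the entries of the type. Adding $g$ to the bags of
$A_g$ lays out $H_2$ on the same tree $\mathcal T$.

Let $\lambda_2$ be $T'$ rounded up to a multiple of $\eps^{-3}$.
Every edge of $H_2$ has length at most
\[
2(4\lambda/\eps+2\lambda)\le\lambda/\eps^2\le\eps^3\lambda_2 .
\]
So Lemma~\ref{lem:route} applies to $H_2$, with parameter
$\lambda_2$ and the original depots and bounds. Write $u_2$ for its
edge variables. We require $u_2(e)$ to be at least the count of the
type $e$ in the first scheme. Both variables belong to the same
node.

We claim that the two schemes admit a common assignment. Divide each
optimal route into blocks of $L$ trips, with a possibly shorter last
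block, and apply Lemma~\ref{lem:chain}(a) to the blocks. Consider
the two types of a block, with final entries $\beta_j$ and
$\beta_j'$. These entries have total energy at most $\lambda'$. Each
type has a realization whose last subwalk joins a station to $g$, so
$r(g)$ is at most the energy of either entry. Both types are
therefore safe, and the block becomes a walk $x,g,x'$ in $H_2$. A
route with $l$ trips becomes a closed walk through its depot, whose
weight in each coordinate is at most
\[
\hat T+\eps\lambda+c_1\eps\lambda l+4\lambda(\eps l+1)\le T'
\]
by \eqref{eq:trips}. The claim follows from
Lemma~\ref{lem:route}(a).

Lemma~\ref{lem:dp} now finds a joint run. The first scheme supplies
realizations that together use all site edges. The second supplies a
plan in $H_2$ that uses each edge at least as often as its type is
counted. Substitute the supplied realizations for that many uses,
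and any realization for the remaining uses. Extend each realization
to $s(g)$. Consecutive walks meet at stations, so the resulting
routes are $\lambda'$-feasible. Their times are at most
$(1+(c_1+1)\eps)\lambda_2=(1+O(\kappa\eps))\hat T$.

In both cases, undoing the scaling and taking $\eps$ to be a
sufficiently small multiple of $\eps_0/\kappa$ proves the theorem.
\fin

\end{document}
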